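\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{thm*}{Theorem}
\newtheorem*{lem*}{Lemma}
\newtheorem{deff}{Definition}

\title{A Short Convergence Proof for Learning to Reweight Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network can be protected from biased training data by weighting each example according to how well its gradient agrees with a clean validation gradient. Ren et al.\ (2018) introduced this method and stated that it drives the expected squared validation gradient below $\epsilon$ in $O(1/\epsilon^2)$ steps. We prove this rate in a few lines by following one scalar, the mean weight of a batch before normalization. Its sum over $T$ steps is $O(\sqrt T)$ for every sequence of batches, and its expectation is at least a fixed multiple of the squared validation gradient. The theorem as printed is false, because its learning rate condition is too permissive. For the update analyzed in the original paper, our proof covers exactly those constant or decreasing learning rates for which the theorem is true, with no added assumption on the losses. The same lines also give the rate for the normalized update used in practice, with a learning rate proportional to $1/\sqrt T$.
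\end{abstract}

\section{Introduction}

Large training sets often have wrong labels or unbalanced classes, while a small trusted set is comparatively easy to obtain. The algorithm of \citet{ren} uses such a set to choose example weights during training. Their main theorem concerns an $L$-smooth validation loss $G$, example losses with gradients bounded by $\sigma$, and batches of size $n$. It asserts that learning rates $\alpha_t\le 2n/(L\sigma^2)$ give
\begin{equation}\label{eq:goal}
\min_{0<t<T}\E\norm{\nabla G(\theta_t)}^2\le \frac{C}{\sqrt T}.
\end{equation}

The original proof follows the sum of the \emph{squared} weights. It finds a time at which this sum is small in expectation, and must then work back to the gradient. To do so it selects one batch for each validation example, compares the probabilities of these batches, and removes the squares, first example by example and then across the validation set.

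We argue that it is easier to follow the weights themselves: \emph{the mean weight of a batch is a lower bound on the slope of descent, and in expectation it is an upper bound on the squared gradient, up to a constant}. The first fact bounds the total weight of a run without any probability. The second is linearity of expectation. No time or batch has to be selected, and no second moment has to be converted into a first.

The statement also needs correcting, and no proof can establish it literally. First, the factor $n$ in the learning rate bound comes from an invalid inequality, and the true threshold is $2/(L\sigma^2)$. Second, the learning rate cannot be allowed to decay to zero in the update that \citet{ren} analyze. Third, that update omits the weight normalization in their Algorithm~1, and with normalization a fixed learning rate can fail however small it is. We give a one-dimensional counterexample for each point, and prove Eq.~\ref{eq:goal} for both updates under corrected learning rate conditions.

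\section{Related Work}

The closest work is the proof in Appendices B and C of \citet{ren}. We keep its outer frame, which is to apply smoothness and telescope. We also keep its key observation, that $\norm{\nabla G}^2$ is the average of $\nabla G^\top\nabla f_i$ over the validation examples. Our contribution is to connect the two through the mean weight. None of the original lemmas is used.

We know of no other proof of the rate for this algorithm. The reimplementation by \citet{patil} restates it with the same learning rate bound, but its short derivation concerns ordinary gradient descent on $G$. \citet{shu} give a rate of the same form for a different algorithm, in which a second network produces the weights. Gradient similarity also serves to weight auxiliary tasks \citep{du} and individual examples within tasks \citep{gregoire}. The latter work uses the normalized weights studied here and states a monotonicity property rather than a rate.

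Descent along directions that correlate with the gradient is a classical subject \citep{polyak}, with recent treatments for biased stochastic gradients \citep{ajalloeian} and multi-objective optimization \citep{hu}. Lemma~\ref{lem:descent} is an estimate of this familiar kind. In particular, \citet{hu} also normalize a direction into the convex hull of the gradients and absorb the scale into the step size. The step size $c/\sqrt T$ is standard for nonconvex stochastic gradient descent \citep{ghadimi}.

\section{Convergence from the Mean Weight}

This section puts the two versions of the algorithm into one form, shows why the printed learning rate bound must change, and states the convergence results.

\subsection{From the meta-gradient to a single scalar}

Let $f_1,\dots,f_N:\mathbb R^d\to\mathbb R$ be the differentiable losses of the training examples. As in the analysis of \citet{ren}, the first $M$ examples form the validation set, and all of them are used to compute the weights. The validation loss is
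\[
G=\frac1M\sum_{i=1}^M f_i .
\]
Training starts from a fixed $\theta_0$, and step $t$ draws a batch $B_t$ of $n$ indices. Sums over $B_t$ count any repetitions. Write $g_t=\nabla G(\theta_t)$, and define the raw weights and their batch mean by
\begin{equation}\label{eq:weights}
a_{i,t}=\max\{g_t^\top\nabla f_i(\theta_t),0\},\qquad
s_t=\frac1n\sum_{i\in B_t}a_{i,t}.
\end{equation}
The parameters move by
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t-\gamma_t d_t,\qquad
d_t=\frac{\sum_{i\in B_t}a_{i,t}\nabla f_i(\theta_t)}{\sum_{i\in B_t}a_{i,t}},
\end{equation}
where $d_t=0$ if $s_t=0$. For a deterministic schedule of learning rates $\alpha_t>0$, there are two choices of $\gamma_t$.
\begin{itemize}
\item \textsc{Unnormalized}: $\gamma_t=\alpha_ts_t$, so that $\theta_{t+1}=\theta_t-\frac{\alpha_t}{n}\sum_{i\in B_t}a_{i,t}\nabla f_i(\theta_t)$. This is the update in the proofs of \citet{ren}.
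\item \textsc{Normalized}: $\gamma_t=\alpha_t$. This is their Algorithm~1 with plain SGD as the optimizer (see Appendix~\ref{sec:derive}).
\end{itemize}

\subsection{Example: a batch of identical examples}\label{sec:example}

Let every $f_i$ be the Huber loss on $\mathbb R$, equal to $x^2/2$ for $|x|\le1$ and to $|x|-1/2$ otherwise. Here $L=\sigma=1$. When $|\theta_t|\ge1$ all raw weights are $1$, so both updates read
\[
\theta_{t+1}=\theta_t-\alpha_t\operatorname{sign}(\theta_t).
\]
Take $\theta_0=1$ and $\alpha_t=2$, which is strictly below $2n/(L\sigma^2)$ for every $n\ge2$. The iterates alternate between $1$ and $-1$. Thus $|g_t|=1$ forever, and Eq.~\ref{eq:goal} fails.

The faulty step in the original proof is the bound $\norm{\sum_i u_i}^2\le\sum_i\norm{u_i}^2$, applied to the weighted gradients $u_i=a_{i,t}\nabla f_i(\theta_t)$. For $n$ equal nonzero vectors, the left side is $n$ times the right.

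\subsection{Analysis: convergence of both updates}

\begin{deff}\label{def:regular}
The losses are \emph{$(L,\sigma)$-regular} if $\nabla G$ is $L$-Lipschitz, $\norm{\nabla f_i}\le\sigma$ everywhere for each $i$, and $\Delta=G(\theta_0)-\inf G$ is finite.
\end{deff}

\begin{deff}\label{def:cover}
The batches have \emph{coverage} $p>0$ if, given the earlier batches, each index $i\le M$ occurs in $B_t$ at least $p$ times in expectation.
\end{deff}

We assume both properties throughout. The original proof uses them as well, through the minimum of $G$ and a lower bound on the probability of drawing a batch that contains a given validation example. Put
\[
K=L\sigma^2/2,\qquad \rho=pM/n .
\]
Uniform sampling, with or without repetitions in a batch, gives $\rho=M/N$. The following lemma controls one step of either update.

\begin{lem}\label{lem:descent}
For every batch and every $\gamma_t\ge0$,
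\[
G(\theta_{t+1})\le G(\theta_t)-\gamma_ts_t+K\gamma_t^2 .
\]
\end{lem}

Summing it over the run gives the rate.

\begin{thm}\label{thm:rate}
Let $T\ge2$, and consider either of the following settings.
\begin{enumerate}
\item[(a)] The update is \textsc{Unnormalized} and $\alpha_t(1-K\alpha_t)\ge\kappa>0$ for all $t$. Put $R=\sqrt{\Delta/\kappa}$.
\item[(b)] The update is \textsc{Normalized} and $\alpha_t=c/\sqrt T$ for some $c>0$. Put $R=\Delta/c+Kc$.
\end{enumerate}
Then
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla G(\theta_t)}^2\le\frac{R}{\rho\sqrt T}.
\end{equation}
In particular, Eq.~\ref{eq:goal} holds with $C=2R/\rho$, so accuracy $\epsilon$ takes $O(1/\epsilon^2)$ steps.
\end{thm}

Setting (a) includes every constant learning rate in $(0,2/(L\sigma^2))$, and every schedule that stays in a closed subinterval of it. Appendices~\ref{sec:lemproof} and~\ref{sec:thmproof} contain the entire proof.

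\section{Sharpness and Discussion}

We now check that the short proof gives up nothing that was true in the original statement. The two propositions below are proved in Appendix~\ref{sec:sharp}, and Theorem~\ref{thm:rate} does not depend on them.

\paragraph{Range of learning rates}
The original proof allows constant and decreasing schedules. Call $C$ \emph{uniform} if it depends only on $L,\sigma,N,M,n,p$, the schedule and an upper bound on $\Delta$, as the constant in that proof does.

\begin{prop}\label{prop:range}
(i) Consider the \textsc{Unnormalized} update with a nonincreasing schedule whose limit is $\alpha_\infty$. Eq.~\ref{eq:goal} holds for all $(L,\sigma)$-regular losses and all $T\ge2$ with a uniform $C$ if and only if $0<\alpha_\infty<2/(L\sigma^2)$. No uniform bound of order $o(1/\sqrt T)$ holds.

(ii) For the \textsc{Normalized} update there are regular losses with the following property. For each constant learning rate in $(0,2n/(L\sigma^2))$, some starting point makes $\norm{g_t}$ a positive constant.
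\end{prop}

\paragraph{Recovering the factor $n$}
Wherever the faulty inequality happens to hold, as it does for pairwise orthogonal gradients, the larger learning rates are available. Keeping the squares of the weights shows this, and also sharpens the constant.

\begin{prop}\label{prop:factor}
Consider the \textsc{Unnormalized} update. Take $\lambda=\sigma^2$, or take $\lambda=\sigma^2/n$ if the weighted gradients satisfy $\norm{\sum_{i\in B_t}u_i}^2\le\sum_{i\in B_t}\norm{u_i}^2$ at every step. If $\alpha_t(1-L\lambda\alpha_t/2)\ge\kappa>0$ for all $t$, then the left side of Eq.~\ref{eq:rate} is at most $\sqrt{\Delta/(\rho\kappa T)}$.
\end{prop}

With $\lambda=\sigma^2/n$ this covers every constant rate below $2n/(L\sigma^2)$. In this notation the original proof ends with the bound $\sqrt{n\Delta/(p\kappa T)}$, which is larger by a factor of $\sqrt M$.

\paragraph{Monotonicity}
The corrected form of the original Lemma~1 also follows. In setting (a), Lemma~\ref{lem:descent} gives $G(\theta_{t+1})\le G(\theta_t)-\kappa s_t^2$ for every batch. If $g_t\ne0$, then $s_t>0$ with positive conditional probability by Eq.~\ref{eq:mean} below, so the expected decrease is strict. If $g_t=0$, the parameters do not move.

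\section{Conclusion}

The convergence rate of example reweighting follows from two facts about the mean weight of a batch. Smoothness limits its total over a run, and the validation examples in the training set keep its expectation large while the gradient is large. This gives one short proof for the analyzed update and the implemented one. Like the original analysis, it uses the full validation gradient and does not cover momentum.

\appendix

\section{Weights in closed form}\label{sec:derive}

Algorithm~1 of \citet{ren} forms the look-ahead point $\hat\theta(\epsilon)=\theta_t-\alpha_t\sum_{j\in B_t}\epsilon_j\nabla f_j(\theta_t)$. By the chain rule,
\[
-\frac{\partial}{\partial\epsilon_i}G(\hat\theta(\epsilon))\Big|_{\epsilon=0}
=\alpha_t\,g_t^\top\nabla f_i(\theta_t).
\]
The algorithm takes the positive parts $\alpha_ta_{i,t}$ and divides them by their sum, unless all of them vanish. The factor $\alpha_t$ cancels, so the gradient of the weighted training loss is the vector $d_t$ of Eq.~\ref{eq:update}.

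\section{Descent in one step}\label{sec:lemproof}

Here we prove Lemma~\ref{lem:descent}.

\begin{lem*}
For every batch and every $\gamma_t\ge0$, we have $G(\theta_{t+1})\le G(\theta_t)-\gamma_ts_t+K\gamma_t^2$.
\end{lem*}

\begin{proof}
If $s_t=0$, then $\theta_{t+1}=\theta_t$ and the claim is clear. Otherwise $d_t$ is a convex combination of example gradients, so $\norm{d_t}\le\sigma$. Since $a_{i,t}\,g_t^\top\nabla f_i(\theta_t)=a_{i,t}^2$, the Cauchy--Schwarz inequality gives
\[
g_t^\top d_t=\frac{\sum_{i\in B_t}a_{i,t}^2}{\sum_{i\in B_t}a_{i,t}}\ge s_t .
\]
Insert these two bounds into the standard inequality
\begin{equation}\label{eq:smooth}
G(\theta_t-\gamma_td_t)\le G(\theta_t)-\gamma_t\,g_t^\top d_t+\frac L2\gamma_t^2\norm{d_t}^2,
\end{equation}
which follows by integrating the $L$-Lipschitz gradient along the step.
\end{proof}

\section{Convergence rate of both updates}\label{sec:thmproof}

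Here we prove Theorem~\ref{thm:rate}. Sums over $t$ run from $0$ to $T-1$.

\begin{thm*}
In settings (a) and (b), $\sum_t\E\norm{g_t}^2\le R\sqrt T/\rho$, and Eq.~\ref{eq:goal} holds with $C=2R/\rho$.
\end{thm*}

\begin{proof}
Summing Lemma~\ref{lem:descent} gives, for every sequence of batches,
\begin{equation}\label{eq:sum}
\sum_t\bigl(\gamma_ts_t-K\gamma_t^2\bigr)\le\Delta .
\end{equation}
In setting (a) this implies $\kappa\sum_ts_t^2\le\Delta$, so $\sum_ts_t\le R\sqrt T$ by Cauchy--Schwarz. In setting (b) it rearranges directly to $\sum_ts_t\le R\sqrt T$.

The raw weights are nonnegative and are determined before $B_t$ is drawn. Keeping only those of the validation examples,
\begin{equation}\label{eq:mean}
\E[s_t\mid B_0,\dots,B_{t-1}]
\ge\frac pn\sum_{i=1}^Ma_{i,t}
\ge\frac pn\sum_{i=1}^Mg_t^\top\nabla f_i(\theta_t)
=\rho\norm{g_t}^2 .
\end{equation}
Hence $\rho\sum_t\E\norm{g_t}^2\le\E\sum_ts_t\le R\sqrt T$. The minimum in Eq.~\ref{eq:goal} ranges over $T-1\ge T/2$ of the terms $\E\norm{g_t}^2$, so it is at most $2R/(\rho\sqrt T)$.
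\end{proof}

\section{Sharpness of the conditions}\label{sec:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
(i) Suppose first that $0<\alpha_\infty<2/(L\sigma^2)$. Then $\kappa_t=\alpha_t(1-K\alpha_t)$ has a positive limit, and we let $\kappa$ be half of it. Eq.~\ref{eq:sum} holds for any schedule and reads $\sum_t\kappa_ts_t^2\le\Delta$. Since $\norm{g_t}\le\sigma$, we have $0\le s_t\le\sigma^2$, and therefore
\[
\kappa\sum_ts_t^2\le\Delta+\sigma^4\sum_{k=0}^\infty\max\{\kappa-\kappa_k,0\}.
\]
The last series has finitely many nonzero terms. The proof of Theorem~\ref{thm:rate} now applies with the right side in place of $\Delta$.

For the converse, let $h_b$ be the function on $\mathbb R$ with $h_b(0)=0$ and
\[
h_b'(x)=\max\{-b,\min\{Lx,b\}\}.
\]
Taking every $f_i=h_b$ with $0<b\le\sigma$ gives $(L,\sigma)$-regular losses with $\inf G=0$. As long as $|\theta_t|\ge b/L$, we have $|g_t|=b$ and
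\[
\theta_{t+1}=\theta_t-\alpha_tb^3\operatorname{sign}(\theta_t).
\]

If $\alpha_\infty\ge2/(L\sigma^2)$, take $b=\sigma$ and define
\[
y_t=\sigma^3\Bigl(\frac{\alpha_\infty}2+\sum_{k=0}^\infty(-1)^k(\alpha_{t+k}-\alpha_\infty)\Bigr).
\]
The numbers $\alpha_{t+k}-\alpha_\infty$ decrease to zero, so the series converges to a nonnegative sum. Thus $y_t\ge\sigma/L$, and also $y_t+y_{t+1}=\alpha_t\sigma^3$. Starting from $\theta_0=y_0$ we obtain $\theta_t=(-1)^ty_t$, and $|g_t|=\sigma$ for all $t$.

Finally, for any schedule and any $T$, put
\[
A_T=\sum_{t=0}^{T-1}\alpha_t,\qquad b=\min\{\sigma,A_T^{-1/4}\},\qquad \theta_0=b/L+b^3A_T .
\]
Then $\Delta=b^2/(2L)+b^4A_T\le\sigma^2/(2L)+1$, a bound independent of $T$. For all $t\le T$ we have $\theta_t\ge b/L$, so
\[
|g_t|^2=\min\{\sigma^2,A_T^{-1/2}\}.
\]
If $\alpha_\infty=0$, then $A_T=o(T)$, which excludes a uniform $C$. In every case $A_T\le\alpha_0T$, which excludes a uniform bound of order $o(1/\sqrt T)$.

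(ii) Take $L=1$, $\sigma=2$ and $N=M=n=2$, with both examples in every batch, so that $2n/(L\sigma^2)=1$. Let $f_1(x)=h_2(x+1)$ and $f_2(x)=h_2(x-1)$. For $0<|x|<1$ the example gradients are $x+1$ and $x-1$, and $G'(x)=x$. Exactly one raw weight is positive, and the update is
\[
x\mapsto x-\alpha\bigl(x+\operatorname{sign}(x)\bigr).
\]
For $0<\alpha<1$, this map exchanges the two points $\pm\alpha/(2-\alpha)$, both of which lie in $(-1,1)$. Starting at either one gives $|g_t|=\alpha/(2-\alpha)$ for all $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:factor}]
Let $v_t=s_td_t=\frac1n\sum_{i\in B_t}u_i$ and $q_t=g_t^\top v_t=\frac1n\sum_{i\in B_t}a_{i,t}^2$. We always have $\norm{v_t}^2\le\sigma^2s_t^2\le\sigma^2q_t$, and the additional hypothesis gives $\norm{v_t}^2\le\sigma^2q_t/n$. In either case $\norm{v_t}^2\le\lambda q_t$. By Eq.~\ref{eq:smooth}, each step decreases $G$ by at least $\kappa q_t$, so $\sum_tq_t\le\Delta/\kappa$. Keeping only the validation examples as in Eq.~\ref{eq:mean},
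\[
\E[q_t\mid B_0,\dots,B_{t-1}]
\ge\frac\rho M\sum_{i=1}^Ma_{i,t}^2
\ge\rho\Bigl(\frac1M\sum_{i=1}^Ma_{i,t}\Bigr)^2
\ge\rho\norm{g_t}^4 .
\]
Jensen's inequality then yields
\[
\Bigl(\frac1T\sum_t\E\norm{g_t}^2\Bigr)^2\le\frac1T\sum_t\E\norm{g_t}^4\le\frac{\Delta}{\rho\kappa T}.\qedhere
\]
\end{proof}

\end{document}
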